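\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Flag}{Flag}
\DeclareMathOperator{\V}{V}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Approximate Stiefel LP is quasipolynomial}
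\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear programming over a Stiefel or Grassmann manifold is NP-hard when the constraints must hold exactly. We determine what happens when each of the $m$ constraints may be violated by an $\eps$-fraction of its range. For fixed $\eps$, we show that the problem can be solved in time $m^{O(\log m)}$, up to a polynomial factor, and that this exponent is optimal under the exponential time hypothesis. For shrinking $\eps$, we locate the onset of NP-hardness up to a constant factor. The threshold is $(\log m/n)^{1/3}$ for the orthogonal group and $(\log m/k)^{1/3}$ for the Grassmannian of $k$-planes. Above it, every local minimizer of a standard penalty function is a solution, and local descent finds a solution in polynomial time. This last result extends to flag manifolds.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

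The Stiefel, Grassmann, and flag manifolds enter optimization through their matrix models:
\[
\small
\begin{array}{ll}
\textsc{manifold} & \textsc{matrix model}\\\hline
\text{Stiefel} & \V(k,n)=\{X\in\R^{n\times k}: X^\tp X=I\}\\
\text{Grassmann} & \Gr(k,n)=\{X\in\R^{n\times n}: X^2=X=X^\tp,\ \tr(X)=k\}\\
\text{Flag} & \Flag(k_1,\dots,k_p,n)=\{Q\diag(a_1I_{k_1},a_2I_{k_2-k_1},\dots,a_{p+1}I_{n-k_p})Q^\tp : Q\in\O(n)\}
\end{array}
\]
Here $a_1>\dots>a_{p+1}$. In feasibility form, LP over one of these manifolds $\M$ asks for
\begin{equation}\label{eq:LP}
X\in\M\quad\text{with}\quad \ip{A_i}{X}\le b_i,\quad i=1,\dots,m.
\end{equation}
Lai, Lim, and Tang \cite{LLT} proved that this is NP-hard over all three manifolds, the Stiefel case having appeared in \cite{SX}. The LP reductions in \cite{LLT} rest on the equations $x_{ij}=0$, $i\ne j$, which cut $\M$ down to a finite set. This device is fragile. A normalized Hadamard matrix is nowhere near diagonal, yet it misses each equation by only $n^{-1/2}$.

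Since numerical methods meet constraints only up to a tolerance, we ask: \emph{how much tolerance does it take to remove the hardness?} In \cite{LLT} the error in an objective is measured relative to its range. We measure the error in a constraint in the same way.

\begin{definition}[LP with tolerance]\label{def:tol}
The \emph{width} of $A$ is $w(A)\coloneqq\max_{X\in\M}\ip{A}{X}-\min_{X\in\M}\ip{A}{X}$. A point $X\in\M$ is \emph{$\eps$-feasible} if $\ip{A_i}{X}\le b_i+\eps w(A_i)$ for all $i$. An algorithm \emph{solves LP to tolerance $\eps$} if it either returns an $\eps$-feasible point or correctly reports that \eqref{eq:LP} is infeasible.
\end{definition}

The manifold constraint is not relaxed. An objective $\ip{A_0}{X}$ may be treated as one more constraint: trying $O(1/\eps)$ right-hand sides yields an $\eps$-feasible point whose value falls short of the exact optimum by at most $2\eps w(A_0)$.

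The answer to our question is governed by the quantity
\begin{equation}\label{eq:thr}
\eps_*\coloneqq
\begin{cases}
\min\Bigl\{\bigl(\frac{\log m}{n}\bigr)^{1/3},\ \bigl(\frac{\log m}{n-k}\bigr)^{1/2}\Bigr\} &\text{for }\V(k,n),\\[1ex]
\bigl(\frac{\log m}{\kappa}\bigr)^{1/3} &\text{for }\Gr(k,n)\text{ and }\Flag(k_1,\dots,k_p,n),
\end{cases}
\end{equation}
where $\kappa\coloneqq\min(k,n-k)$ for the Grassmannian and $\kappa\coloneqq\min(k_1,n-k_p)$ for the flag manifold. We will prove three things.
\begin{enumerate}[\upshape (i)]
\item If $\eps\ge6\eps_*$, then LP over all three manifolds can be solved to tolerance $\eps$ in polynomial time, by local descent from any starting point (Theorem~\ref{thm:crit} and Corollary~\ref{cor:poly}).
\item For an absolute constant $c>0$, LP to tolerance $c\eps_*$ is NP-hard over $\V(k,n)$, and over $\Gr(k,n)$ with $\kappa\ge n^{\Omega(1)}$, already with polynomially many constraints (Theorem~\ref{thm:hard}).
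\item For every fixed $\eps>0$, LP over $\V(k,n)$ and $\Gr(k,n)$ can be solved to tolerance $\eps$ in time $L^{O(\log L)}$, where $L$ is the input length (Theorem~\ref{thm:qptas}). Under the exponential time hypothesis, $L^{o(\log L)}$ is impossible for small $\eps$ (Corollary~\ref{cor:eth}).
\end{enumerate}
Thus over $\O(n)$ the hardness survives well beyond the scale $n^{-1/2}$ of the Hadamard example. It does not survive a fixed tolerance, unless all of NP has quasipolynomial-time algorithms. This separates the two problems studied in \cite{LLT}, since unconstrained QP over $\V(k,n)$ stays NP-hard at a fixed relative error by \cite[Theorem~3.1]{LLT} and \cite{Has}.

Earlier positive results for general linear constraints need few of them. Song and Xia \cite[Theorem~4.2]{SX} showed that the convex relaxation of LP over $\V(k,n)$ is exact when $m\le n-k$. Ramachandran, Shu, and Wang \cite{RSW} obtained exact relaxations over $\SO(n)$ for one constraint and for certain structured constraints. For fair PCA, an LP over $\Gr(k,n)$, Tantipongpipat et al.\ \cite{TSSMV} achieved the ratio $1-O(\sqrt m/k)$, which is informative for $m=O(k^2)$. At a fixed tolerance, (i) allows $m$ to be exponential in $n$ or $\kappa$. For unconstrained QP, a tractable region defined by spectral gaps was found in \cite{TKLL}. On the sphere $\V(1,n)$, the square root in \eqref{eq:thr} is familiar from norm maximization and spherical discrepancy \cite{BGKKLS,JM}. To our knowledge, the cube root and the quasipolynomial complexity are new.

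Several of our tools have precedents. The penalty function is the usual smoothing of a maximum \cite{Nes}. Summing second-order conditions to compare a critical point with a convex relaxation is an idea from \cite{MMMO}. Corollary~\ref{cor:poly} may be read as a quantitative, finite-dimensional form of Halmos's theorem that unitaries are weakly dense among contractions \cite{Hal}. The search in Section~\ref{sec:qptas} is in the spirit of the rank reduction in \cite{BKS}. Tight quasipolynomial bounds are known for games \cite{LMM,AIM}, and we borrow from \cite{AIM} the idea of handling $N$ clauses in bundles of about $\sqrt N$.

\subsection{Conventions and background}\label{sec:note}

We write $\ip{A}{X}=\tr(A^\tp X)$ and $x^+=\max(x,0)$. The norms $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ are the spectral (or Euclidean), Frobenius, and nuclear norms. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_n$, logarithms are natural, and $m\ge2$. The letters $c,C$ denote positive absolute constants.

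Replacing $X$ by $I-X$, we assume $k\le n/2$ in $\Gr(k,n)$. Over Grassmann and flag manifolds we symmetrize all coefficient matrices. The width is a seminorm. On $\V(k,n)$ it equals $2\lVert A\rVert_*$. On $\Gr(r,n)$, for any $0<r<n$, it equals
\[
w_r(A)\coloneqq\sum_{j=1}^{\min(r,n-r)}\bigl(\lambda_j(A)-\lambda_{n+1-j}(A)\bigr).
\]
A point of the flag manifold is $a_{p+1}I+\sum_{j=1}^p(a_j-a_{j+1})P_j$ with nested projections $P_j\in\Gr(k_j,n)$. The eigenvectors of $A$ optimize all the $\ip{A}{P_j}$ at once, so the width on the flag manifold is
\begin{equation}\label{eq:width}
w(A)=\sum_{j=1}^p(a_j-a_{j+1})w_{k_j}(A)\ge(a_1-a_{p+1})\bigl(\lambda_1(A)-\lambda_n(A)\bigr).
\end{equation}
A constraint of width zero is constant on $\M$ and can be checked directly. Our algorithms scale the others to width one.

Inputs are rational and all algorithms are deterministic. After normalization they need eigenvalue decompositions, square roots, and exponentials only to an accuracy inverse polynomial in $nm/\eps$. We describe these operations as exact, and a point of $\M$ is returned as a rational approximation.

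We use the following standard facts.
\begin{enumerate}[\upshape (F1)]
\item Let $R\in\R^{a\times b}$, $a\ge b$, have independent mean-zero entries in $[-1,1]$. Then $\mathbb{E}\lVert R\rVert\le C\sqrt a$. If the entries are uniform signs, then $\mathbb{E}\lVert a^{-1}R^\tp R-I\rVert\le C\sqrt{b/a}$ \cite[Theorems~4.4.5 and 4.6.1]{Ver}.
\item Let $f:\SO(d)\to\R$ be $\Lambda$-Lipschitz in the Frobenius norm. Under Haar measure, $\mathbb{P}(f\ge\mathbb{E}f+u)\le\exp\bigl(-(d-2)u^2/(24\Lambda^2)\bigr)$ for $u>0$ \cite[Theorem~5.17]{Mec}.
\item Any $r$ given coordinates of a uniform unit vector in $\R^d$ have squared norm at most $8r/d$, except with probability $e^{-2r}$ \cite[Lemma~2.2]{DG}.
\item For $0<\delta\le1$, the unit ball and the unit sphere of $\R^d$ have $\delta$-nets of size $(C/\delta)^d$, and $\V(k,n)$ has a spectral norm $\delta$-net of size $(C/\delta)^{nk}$. These nets can be listed in time polynomial in the stated bounds.
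\end{enumerate}
The nets in (F4) come from grids, since a ball of radius $r\sqrt d$ in $\R^d$, $r\ge1$, contains at most $(Cr)^d$ integer points. For $\V(k,n)$, random rounding and (F1) show that each point is within spectral distance $\delta/2$ of the grid of mesh $c\delta/\sqrt n$. So the polar factors of the grid points of Frobenius norm at most $2\sqrt k$ form a $\delta$-net.

\section{LP is polynomial-time above the threshold}\label{sec:poly}

The algorithm in this section minimizes a smoothed version of the largest violation. Let
\[
\nu(X)\coloneqq\max_i\bigl(\ip{A_i}{X}-b_i\bigr),\qquad
F(X)\coloneqq\frac1\beta\log\sum_{i=1}^m e^{\beta(\ip{A_i}{X}-b_i)},\qquad \beta\coloneqq\frac{2\log m}{\eps}.
\]
Then $F$ is convex on the ambient space and $\nu\le F\le\nu+\eps/2$. A point $X\in\M$ is \emph{second-order critical} if $\varphi(t)=F(X(t))$ has $\varphi'(0)=0$ and $\varphi''(0)\ge0$ for every smooth curve in $\M$ with $X(0)=X$. Every local minimizer is such a point.

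The cube root in \eqref{eq:thr} originates in the square in the next inequality.

\begin{lemma}[Positive parts of pairwise sums]\label{lem:pair}
For $g\in\R^d$,
\[
d\Bigl(\sum_{j=1}^d g_j^+\Bigr)^2\le\lVert g\rVert_1\sum_{j,l=1}^d(g_j+g_l)^+.
\]
\end{lemma}
\begin{proof}
Let $T$ be the double sum, $P=\sum_j g_j^+$, $N=\lVert g\rVert_1-P$, and $q$ the number of positive entries. The terms with $g_j,g_l>0$ give $T\ge2qP$. The terms with $g_j>0$ give $T\ge dP+q(P-N)\ge dP-qN$. Hence $dP^2\le PT+qPN\le(P+N/2)T$.
\end{proof}

\begin{theorem}[No spurious critical points]\label{thm:crit}
Let $\M$ be a Stiefel, Grassmann, or flag manifold. Suppose that $w(A_i)\le1$ for all $i$ and that $6\eps_*\le\eps\le1$. Then every second-order critical point $X$ of $F$ on $\M$ satisfies
\[
\nu(X)\le\min_{Z\in\conv\M}\nu(Z)+\frac{3\eps}{4}.
\]
\end{theorem}
\begin{proof}
The Euclidean gradient of $F$ at $X$ is $G=\sum_i\pi_iA_i$, where $\pi$ is the probability vector proportional to the summands in $F$. Set
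\[
\gamma\coloneqq\ip{G}{X}-\min_{Z\in\M}\ip{G}{Z},
\]
and note that $\gamma\le w(G)\le1\le\beta$. By convexity $F(X)\le F(Z)+\gamma$ for all $Z\in\conv\M$. So it suffices to show that $\gamma\le\eps/4$. By \eqref{eq:thr} and the choice of $\beta$, this will follow from
\begin{equation}\label{eq:gamma}
\gamma\le\min\Bigl\{2\sqrt{\frac\beta n},\frac{\beta}{n-k}\Bigr\}\ \text{ on }\V(k,n),\qquad
\gamma\le\sqrt{\frac\beta\kappa}\ \text{ on }\Flag(k_1,\dots,k_p,n),
\end{equation}
the Grassmannian being a special flag manifold. Along a curve with velocity $\dot X$ and acceleration $\ddot X$ at $X$, we have $\varphi''(0)=\ip{G}{\ddot X}+\beta\sum_i\pi_i\ip{A_i}{\dot X}^2-\beta\ip{G}{\dot X}^2$. Therefore
\begin{equation}\label{eq:second}
-\ip{G}{\ddot X}\le\beta\sum_{i=1}^m\pi_i\ip{A_i}{\dot X}^2.
\end{equation}
We apply this to the plane rotations generated by $\Omega_{jl}\coloneqq e_le_j^\tp-e_je_l^\tp$, $1\le j<l\le n$.

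\emph{Stiefel manifold.} The first-order condition says that $G=XS$ with $S$ symmetric. After orthogonal changes of coordinates on both sides,
\[
X=\begin{bmatrix}I_k\\0\end{bmatrix},\qquad G=\begin{bmatrix}\diag(g_1,\dots,g_k)\\0\end{bmatrix}.
\]
Put $g_{k+1}=\dots=g_n=0$. Then $\gamma=2\sum_jg_j^+$ and $\lVert g\rVert_1=w(G)/2\le1/2$. For the curve $e^{t\Omega_{jl}}X$, the left side of \eqref{eq:second} is $g_j+g_l$. The velocities $\Omega_{jl}X$ are mutually orthogonal with squared Frobenius norm at most $2$, and $\lVert A_i\rVert_F\le\lVert A_i\rVert_*\le1/2$. Bessel's inequality gives
\[
\sum_{j<l}(g_j+g_l)^+\le\frac\beta2.
\]
The terms with $j\le k<l$ sum to $(n-k)\gamma/2$, so $(n-k)\gamma\le\beta$. The sum over all $n^2$ pairs $(j,l)$ is at most $\beta+\gamma\le2\beta$, so Lemma~\ref{lem:pair} gives $n\gamma^2/4\le\beta$.

\emph{Flag manifold.} The first-order condition says that $G$ commutes with $X$. So we may take $X=\diag(x_1,\dots,x_n)$ with $x_1\ge\dots\ge x_n$, and $G=\diag(g_1,\dots,g_n)$. The curve $e^{t\Omega_{jl}}Xe^{-t\Omega_{jl}}$ has
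\[
\dot X=(x_j-x_l)(e_je_l^\tp+e_le_j^\tp),\qquad\ddot X=-2(x_j-x_l)(e_je_j^\tp-e_le_l^\tp).
\]
When $x_j>x_l$, \eqref{eq:second} therefore gives
\begin{equation}\label{eq:inv}
(g_j-g_l)^+\le2\beta\sum_{i=1}^m\pi_i(x_j-x_l)(A_i)_{jl}^2.
\end{equation}

Fix $r\in\{k_1,\dots,k_p\}$. Let $A$ be one of the $A_i$ and $B$ its upper right $r\times(n-r)$ block. With $J=\diag(I_r,-I_{n-r})$ we have $4\lVert B\rVert_*=w_r(A-JAJ)\le2w_r(A)$. Centering the spectra of $X$ and $A$ at zero and using \eqref{eq:width} gives $\lVert XA-AX\rVert\le w(A)/2\le1/2$. Pairing $B$ with the same block of $XA-AX$, we get
\[
\sum_{j\le r<l}(x_j-x_l)A_{jl}^2\le\lVert B\rVert_*\lVert XA-AX\rVert\le\frac{w_r(A)}{4}.
\]
Let $\omega_r\coloneqq\sum_i\pi_iw_r(A_i)\ge w_r(G)$. Summing \eqref{eq:inv} now yields
\begin{equation}\label{eq:invsum}
\sum_{j\le r<l}(g_j-g_l)^+\le\frac{\beta\omega_r}{2}.
\end{equation}

Let $d=\min(r,n-r)\ge\kappa$. Let $u_1\ge\dots\ge u_d$ be the $d$ largest of $g_1,\dots,g_r$, let $v_1\le\dots\le v_d$ be the $d$ smallest of $g_{r+1},\dots,g_n$, and put $y=u-v$. Exchanging $u_j$ for $v_j$ whenever $y_j>0$ turns $g_1,\dots,g_r$ into the $r$ smallest eigenvalues of $G$. Hence
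\[
\gamma_r\coloneqq g_1+\dots+g_r-\min_{P\in\Gr(r,n)}\ip{G}{P}=\sum_{j=1}^dy_j^+.
\]
Comparing with the exchanges where $y_j<0$ shows that $\lVert y\rVert_1\le w_r(G)\le\omega_r$. Since $(y_j+y_l)^+\le(u_j-v_l)^++(u_l-v_j)^+$, Lemma~\ref{lem:pair} and \eqref{eq:invsum} give $d\gamma_r^2\le\beta\omega_r^2$. Finally, by \eqref{eq:width},
\[
\gamma=\sum_{j=1}^p(a_j-a_{j+1})\gamma_{k_j}\le\sqrt{\frac\beta\kappa}\sum_{j=1}^p(a_j-a_{j+1})\omega_{k_j}=\sqrt{\frac\beta\kappa}\sum_{i=1}^m\pi_iw(A_i)\le\sqrt{\frac\beta\kappa}.\qedhere
\]
\end{proof}

The bound is independent of the number and the values of the model parameters $a_j$. As the proof is local, it also applies to $\SO(n)$.

\begin{corollary}[LP above the threshold is in P]\label{cor:poly}
Under the hypotheses of Theorem~\ref{thm:crit}, one can compute in polynomial time an $X\in\M$ with $\nu(X)\le\min_{\conv\M}\nu+\eps$. In particular, LP over $\M$ can be solved to any tolerance $\eps\ge6\eps_*$ in polynomial time.
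\end{corollary}
\begin{proof}
Note that $1/\eps$ and $\beta$ are polynomially bounded. For a flag manifold, rescale and shift so that $a_1=1$, $a_{p+1}=0$, and $\lVert A_i\rVert\le1$. Then round the $a_j$ to multiples of $1/\lceil100n/\eps\rceil$, merging those that coincide. This does not decrease $\kappa$, and it changes each $\ip{A_i}{X}$ by at most $\eps/100$. Its total effect on the bound of Theorem~\ref{thm:crit} is less than $\eps/20$. So we may assume that the gaps $a_j-a_{j+1}$ are at least inverse polynomial.

For skew-symmetric $\Omega$ with $\lVert\Omega\rVert_F=1$, let $\varphi(t)$ be $F(e^{t\Omega}X)$ or $F(e^{t\Omega}Xe^{-t\Omega})$, as appropriate. Its second and third derivatives are bounded by some $\Lambda\ge1$ that is polynomial in $n$ and $\beta$. Fix $0<\delta<1$. Since $\varphi'(0)$ is linear and $\varphi''(0)$ is quadratic in $\Omega$, linear algebra finds an $\Omega$ with $\lvert\varphi'(0)\rvert>\delta$ or $\varphi''(0)<-\delta$ whenever one exists. By Taylor's theorem, one of the steps $t=\pm\delta/\Lambda$ then lowers $F$ by at least $\delta^3/(3\Lambda^2)$. As $F$ varies by at most $1$ on $\M$, this descent stops within $3\Lambda^2/\delta^3$ steps.

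At the last point, \eqref{eq:second} holds for the plane rotations up to an additive $2\delta$, and the tangential component of $G$ has norm at most $\delta$ times a polynomial in $n$ and $1/\eps$. Repeat the proof of \eqref{eq:gamma} with the normal component of $G$ in place of $G$. Each inequality acquires an additive error of at most $\delta$ times a polynomial in $n$ and $\beta$, until square roots are taken at the end. So \eqref{eq:gamma} holds up to $\sqrt\delta$ times such a polynomial, and an inverse polynomial $\delta$ makes this error less than $\eps/10$.

For the last statement, scale to $w(A_i)=1$, return $X$ if $\nu(X)\le\eps$, and report infeasibility otherwise. The case $\eps>1$ is trivial.
\end{proof}

\section{LP is quasipolynomial at any fixed tolerance}\label{sec:qptas}

If Corollary~\ref{cor:poly} does not apply to $\V(k,n)$, then $n$ is logarithmic in $m$ and we can afford an exhaustive search. If it does not apply to $\Gr(k,n)$, we learn only that $k$ is small. The main task in this section is to find a small subspace of $\R^n$ in which to search. Recall that $\conv\Gr(k,n)=\{Z: 0\preceq Z\preceq I,\ \tr(Z)=k\}$.

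\begin{theorem}[Quasipolynomial approximation scheme]\label{thm:qptas}
For $0<\eps\le1$, LP over $\V(k,n)$ or $\Gr(k,n)$ with $m$ constraints and input length $L$ can be solved to tolerance $\eps$ in time
\[
L^{O(1)}\exp\bigl(O(\eps^{-8}\log^2m)\bigr).
\]
\end{theorem}
\begin{proof}
Scale to $w(A_i)=1$. We will produce a list of points of $\M$ which contains one with $\nu\le5\eps$ whenever \eqref{eq:LP} has a solution $X_*$. The theorem follows on replacing $\eps$ by $\eps/6$ and testing each point. Let
\[
K\coloneqq\lceil216\,\eps^{-3}\log m\rceil.
\]
For $\V(k,n)$, Corollary~\ref{cor:poly} applies if $n\ge K$. If $n<K$, the $\eps$-net in (F4) is a list of the required kind, since $\lVert A_i\rVert_*=1/2$, and it has size at most $(C/\eps)^{K^2}$.

Now consider $\Gr(k,n)$. Shift each $A_i$ by a multiple of $I$, adjusting $b_i$, so that $\lambda_k(A_i)\ge0\ge\lambda_{n+1-k}(A_i)$. The $k$ largest singular values of $A_i$ then sum to at most $w(A_i)=1$. Hence for $Y,Y'\in\V(k,n)$,
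\begin{equation}\label{eq:lip}
\lvert\ip{A_i}{YY^\tp-Y'Y'^\tp}\rvert=\lvert\ip{A_i(Y+Y')}{Y-Y'}\rvert\le2\lVert Y-Y'\rVert.
\end{equation}
If $k\ge K$ we use Corollary~\ref{cor:poly}, and if $n<4K$ we use (F4) and \eqref{eq:lip}. So assume that $k<K\le n/4$, and put $\eta\coloneqq\eps k/(4K)$.

\emph{Step 1: a list containing some $Z\in\conv\Gr(k,n)$ with $\nu(Z)\le\eps$ and $\lambda_{k+1}(Z)\le\eta$.} We explore a tree whose nodes are convex sets, with root $\{Z\in\conv\Gr(k,n):\nu(Z)\le\eps\}$. At a node $\mathcal{P}$, compute $Z\in\mathcal{P}$ that maximizes the concave function
\[
\psi(Z)\coloneqq\log\det(I+Z/\eta)\in[0,k/\eta]
\]
to within $1/100$. If $\lambda_{k+1}(Z)\le\eta$, add $Z$ to the list and make the node a leaf. Otherwise let $W$ be the span of the top $k+1$ eigenvectors of $Z$. For each $v$ in a $(\sqrt\eta/2)$-net of the unit sphere of $W$, create the child
\[
\mathcal{P}_v\coloneqq\{Z'\in\mathcal{P}: v^\tp Z'v\le\eta/2\}.
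\]

We claim that the maximum of $\psi$ drops by at least $1/100$ from a node to each nonempty child. Let $Z'\in\mathcal{P}_v$, and let $\mu_1,\dots,\mu_n>0$ be the eigenvalues of $(\eta I+Z)^{-1}(\eta I+Z')$. Since $v^\tp Zv>\eta$, one of them is at most $3/4$. Every term in the following sum is nonnegative, so
\[
\psi\Bigl(\frac{Z+Z'}2\Bigr)-\frac{\psi(Z)+\psi(Z')}2=\sum_{j=1}^n\log\frac{1+\mu_j}{2\sqrt{\mu_j}}\ge\log\frac{7}{4\sqrt3}>\frac1{100}.
\]
The midpoint lies in $\mathcal{P}$ and $\psi(Z)\ge\max_{\mathcal{P}}\psi-1/100$, so $\psi(Z')\le\max_{\mathcal{P}}\psi-1/100$, as claimed. Thus nonempty nodes have depth at most $100k/\eta$.

As $X_*$ has rank $k$, each $W$ contains a unit vector in its kernel. The nearest net point $v$ has $v^\tp X_*v\le\eta/4$. Following such children gives a branch of nonempty nodes, which must end in a leaf that contributes to the list. Every node on this branch contains a ball of radius $\eta/n^{O(1)}$, within the hyperplane $\tr(Z)=k$, about $(1-\eta/8)X_*+(\eta/8)(k/n)I$. So on this branch the ellipsoid method \cite{GLS} performs each maximization in time polynomial in $L$ and $1/\eps$. We discard any node where it fails within that time, and cut the tree at depth $100k/\eta$. By (F4), the logarithm of the number of nodes is
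\[
O\Bigl(\frac{k^2}{\eta}\log\frac1\eta\Bigr)=O\Bigl(\frac{kK}{\eps}\log\frac{4K}{\eps k}\Bigr)=O\Bigl(\frac{K^2}{\eps}\log\frac2\eps\Bigr)=O(\eps^{-8}\log^2m).
\]
The remaining steps are applied to each $Z$ on the list.

\emph{Step 2: replacing the small eigenvalues by a projection.} Write
\[
Z_1\coloneqq(1-\eps)Z+\eps\frac knI=\sum_{j=1}^kz_jv_jv_j^\tp+R,
\]
where $(z_j,v_j)$ are the top $k$ eigenpairs of $Z_1$. Then $\nu(Z_1)\le2\eps$. The number $\tau\coloneqq\tr(R)=\sum_{j=1}^k(1-z_j)$ satisfies $\eps k/2\le\tau\le k$, and
\[
\lVert R\rVert\le\eta+\frac{\eps k}n\le\frac{\eps k}{2K}\le\frac\tau K.
\]
So $(K/\tau)R$ lies in the convex hull of the Grassmannian $\Gr(K,n-k)$ of $K$-planes orthogonal to $v_1,\dots,v_k$. This Grassmannian has $\kappa=K$, hence $6\eps_*\le\eps$. On it, $(k/K)A_i$ has width at most $(k/K)w_K(A_i)\le w_k(A_i)=1$. Corollary~\ref{cor:poly} therefore computes a rank-$K$ projection $\Pi$ that annihilates $v_1,\dots,v_k$ and satisfies $(k/K)\ip{A_i}{\Pi-(K/\tau)R}\le\eps$ for all $i$. Since $\tau\le k$, the matrix
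\[
Z_2\coloneqq\sum_{j=1}^kz_jv_jv_j^\tp+\frac\tau K\Pi
\]
has $\nu(Z_2)\le3\eps$.

\emph{Step 3: searching a subspace of dimension $k+K$.} Identify the range of $\Pi$ with $\R^K$, and let $\xi_1,\dots,\xi_k$ be the first $k$ columns of a Haar random element of $\SO(K)$. The vectors $\sqrt{z_j}\,v_j+\sqrt{1-z_j}\,\xi_j$ are the columns of a matrix $Y\in\V(k,n)$ with $\mathbb{E}\,YY^\tp=Z_2$. By \eqref{eq:lip} and (F2),
\[
\mathbb{P}\bigl(\ip{A_i}{YY^\tp-Z_2}\ge\eps\bigr)\le e^{-(K-2)\eps^2/96}<\frac1m.
\]
So some $Y$ with columns in the span of $v_1,\dots,v_k$ and the range of $\Pi$ has $\nu(YY^\tp)\le4\eps$. By \eqref{eq:lip}, an $(\eps/2)$-net of the $k$-frames in this subspace contains a frame with $\nu(YY^\tp)\le5\eps$. By (F4) the net has at most $(C/\eps)^{2K^2}$ points.
\end{proof}

\section{LP is NP-hard below the threshold}\label{sec:hard}

We now reduce from 3SAT. Two facts are needed. First, it is NP-hard to distinguish satisfiable formulas from those in which no assignment satisfies $9/10$ of the clauses \cite{Has}. Second, under the exponential time hypothesis (ETH), satisfiability of formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ \cite{IPZ}.

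The reductions in \cite{LLT} store one bit in each column of $X$. Ours stores a constant amount of information in each entry of an $s\times q$ submatrix, and uses a single trace constraint to pin down the rows that are not needed. That constraint lets a squared norm of order $\eps k$ leak out of the submatrix. Over $\O(n)$ we thus need $s\gtrsim\eps n$. On the other hand, $m$ constraints can read the submatrix when $s\lesssim\eps^{-2}\log m$. The two requirements meet at the cube root in \eqref{eq:thr}.

\begin{proposition}[3SAT as LP with tolerance]\label{prop:red}
There is an absolute constant $\theta>0$ with the following property. Let $s,q,t$ be positive integers and $\eps>0$, with
\begin{equation}\label{eq:par}
9\log s\le t\le s/4,\qquad q\le\theta s,\qquad\eps^2s\le\theta t,\qquad\eps k\le\theta q.
\end{equation}
Let $\M=\V(k,n)$ with $n-k+q\le s\le n$, or $\M=\Gr(k,n)$ with $q\le k$ and $s\le n-k$. From a 3SAT formula with $N\le qs/144$ clauses, one can compute in time $2^{O(t)}n^{O(1)}$ an LP over $\M$ with $2^{O(t)}$ constraints such that:
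\begin{enumerate}[\upshape (i)]
\item If the formula is satisfiable, then the LP is feasible.
\item If the LP has an $\eps$-feasible point, then some assignment satisfies at least $9/10$ of the clauses.
\item If the LP has an $\eps$-feasible point, $s=4t$, and $\M$ is $\V(k,s)$ or $\Gr(q,q+s)$, then the formula is satisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\delta=10^{-6}$, and let $\theta\le\delta^2/3$ be small enough for \eqref{eq:S} below. Put $h\coloneqq\lfloor s/(4t)\rfloor$ and $\rho\coloneqq\lfloor t/9\rfloor$. Then $4th\le s\le8th$ and $\rho\ge t/18$, so $hq\rho\ge N$.

\emph{Pinning.} For $\V(k,n)$, call the first $q$ columns \emph{working} and the last $n-s$ rows \emph{pinned}. Impose
\begin{equation}\label{eq:pinV}
\sum_{i=1}^{n-s}(1-x_{n+1-i,\,k+1-i})\le0,
\end{equation}
which involves no working column. Given $Y\in\V(q,s)$, append columns to obtain $Y'\in\V(k-n+s,s)$, and set $X(Y)\coloneqq Y'\oplus I_{n-s}$.

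For $\Gr(k,n)$, split the indices after the first $s$ into consecutive sets $J,J_1,J_0$ of sizes $q$, $k-q$, $n-k-s$. Call the columns in $J$ working and the rows in $J_1\cup J_0$ pinned. Impose
\begin{equation}\label{eq:pinG}
x_{jj}=\frac12\quad(j\in J),\qquad\sum_{i\in J_1}(1-x_{ii})+\sum_{i\in J_0}x_{ii}\le0,
\end{equation}
each equation counting as two inequalities. Given $Y\in\V(q,s)$, set
\[
X(Y)\coloneqq\frac12\begin{bmatrix}YY^\tp&Y\\Y^\tp&I_q\end{bmatrix}\oplus I_{k-q}\oplus0.
\]
In both cases $X(Y)$ lies in $\M$ and satisfies the pinning constraints.

\emph{Blocks.} In each working column, divide the first $2th$ entries into $h$ \emph{code blocks} of length $2t$. Divide the next $s-2th$ entries into at most $3h$ \emph{spare blocks} of length at most $2t$. For the Grassmannian, also divide the $q-1$ off-diagonal entries with rows in $J$ into at most $h$ further spare blocks. For a block $e$, let $x_e$ be the vector of its entries multiplied by $\alpha$, where $\alpha=\sqrt h$ for $\V(k,n)$ and $\alpha=2\sqrt h$ for $\Gr(k,n)$.

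Give each of the $hq$ code blocks $\rho$ slots, and fill all the slots by listing the clauses cyclically. A \emph{label} $\sigma\in\{1,2,3\}^\rho$ for a block selects one literal from each of its clauses. Choose greedily vectors $z(\sigma)\in\{\pm1\}^t$ at pairwise Hamming distance at least $t/4$. This is possible because a Hamming ball of radius $t/4$ has measure at most $e^{-t/8}\le3^{-\rho}$. A \emph{word} with label $\sigma$ is any of the unit vectors
\[
\frac1{\sqrt{2t}}\bigl(r,\ r\odot z(\sigma)\bigr)\in\R^{2t},\qquad r\in\{\pm1\}^t,
\]
where $\odot$ is the entrywise product. Words with different labels differ in at least $t/4$ coordinates, so they are at distance at least $1/\sqrt2$.

For code blocks $e,f$, possibly equal, let $\Sigma_{ef}\subseteq\R^{4t}$ be the set of pairs of words whose labels together select no two complementary literals. If some $\Sigma_{ef}$ is empty, then the formula is unsatisfiable and we output the constraint $0\le-1$. Otherwise we add to the pinning constraints
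\begin{alignat}{2}
\ip{u}{(x_e,x_f)}&\le\max_{y\in\Sigma_{ef}}\ip{u}{y}+2\delta&\qquad&\text{for all code blocks }e,f,\label{eq:code}\\
\ip{u}{x_e}&\le4\sqrt\delta&&\text{for all spare blocks }e,\label{eq:spare}
\end{alignat}
where $u$ runs over a rational $\delta$-net of the unit ball of the appropriate dimension. To make the data rational, divide by $\alpha$ and round the right-hand sides up, weakening \eqref{eq:code} and \eqref{eq:spare} by at most $\delta$. Since $t\ge\log s$, the size and time bounds follow from (F4).

\emph{Proof of \textup{(i)}.} Fix a satisfying assignment and give each code block a label that selects true literals. Choose a word with that label independently and uniformly for each block. Stacking the words and dividing by $\sqrt h$ gives a matrix $S\in\R^{2th\times q}$ with unit columns. The rows of $\sqrt{2th}\,S$ split into two $th\times q$ matrices, each having independent uniform signs as entries. By (F1), for some choice of words,
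\begin{equation}\label{eq:S}
\lVert S^\tp S-I\rVert\le C\sqrt{q/(th)}\le C\sqrt{8\theta}\le\delta.
\end{equation}
So $B\coloneqq\bigl(I-(1-\delta)^2S^\tp S\bigr)^{1/2}$ is well defined, and its columns have squared norm at most $2\delta$. For any $Q\in\V(q,s-2th)$,
\[
Y\coloneqq\begin{bmatrix}(1-\delta)S\\QB\end{bmatrix}\in\V(q,s).
\]
In $X(Y)$ each pair of code blocks lies in $(1-\delta)\Sigma_{ef}$, so \eqref{eq:code} holds. Take $Q$ uniformly at random. Each column of $QB$ is then uniform on a sphere of radius at most $\sqrt{2\delta}$ in dimension $s-2th\ge2th$. By (F3), each spare block has $\lVert x_e\rVert^2\le16\delta$ except with probability $e^{-4t}$; the further spare blocks of the Grassmannian are zero. There are at most $s^2<e^{4t}$ spare blocks, so some $Q$ satisfies \eqref{eq:spare}.

\emph{Proof of \textup{(ii)} and \textup{(iii)}.} Let $X$ be $\eps$-feasible. Before symmetrization, the coefficient matrices of \eqref{eq:code} and \eqref{eq:spare} have nuclear norm at most $\sqrt2\alpha$. The spectral diameter of $\V(k,n)$ is $2$ and that of $\Gr(k,n)$ is $1$. So these constraints have width at most $3\sqrt h$, and $3\eps\sqrt h\le\delta$ by \eqref{eq:par}. Allowing for the rounding, $X$ violates each of them by at most $2\delta$.

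It follows that $\lVert x_e\rVert\le5\sqrt\delta$ for spare blocks. For code blocks $e,f$, let $d$ be the distance from $x=(x_e,x_f)$ to $\conv\Sigma_{ef}$. If $d>0$, take $u$ in the net within $\delta$ of the unit vector pointing from the nearest point towards $x$. Then $\ip{u}{x-y}\ge d-\delta(d+2\sqrt2)$ for all $y\in\Sigma_{ef}$, while $\ip{u}{x-y}\le4\delta$ for some $y$. Hence
\begin{equation}\label{eq:near}
\operatorname{dist}\bigl((x_e,x_f),\conv\Sigma_{ef}\bigr)\le8\delta,\qquad\text{and so}\qquad\lVert x_e\rVert^2\le1+17\delta.
\end{equation}

Next we bound the leakage. Define $\ell_j$ by $\sum_e\lVert x_e\rVert^2=h(1-\ell_j)$, the sum being over all blocks in working column $j$. For $\V(k,n)$, the number $\ell_j$ is the squared norm of the pinned part of column $j$. Rows of $X$ have norm at most $1$, we have $1-x^2\le2(1-x)$, and \eqref{eq:pinV} has width at most $2k$. So $\sum_j\ell_j\le4\eps k$. For $\Gr(k,n)$, the off-diagonal entries of row $i$ have squared norm $x_{ii}(1-x_{ii})$. This is at least $1/4-\eps^2$ for $i\in J$. Its sum over the pinned rows is at most $2\eps k$, since the last constraint in \eqref{eq:pinG} has width at most $2k$. In both cases
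\[
\frac1q\sum_j\ell_j\le4\eps^2+\frac{8\eps k}q\le\delta.
\]

The spare blocks contribute at most $100\delta h$ to the sum in each column. So the average of $\lVert x_e\rVert^2$ over code blocks is at least $1-101\delta$. Call a code block \emph{good} if $\lVert x_e\rVert^2\ge0.99$. By \eqref{eq:near} and Markov's inequality, the fraction of code blocks that are not good is at most $100\cdot118\delta<1/20$. In case (iii) we have $h=1$ and no pinned rows, so $\ell_j\le4\eps^2\le\delta$ for every $j$ and all code blocks are good.

Let $e,f$ be good, and let $\bar y=\sum_y\mu_yy$ be the point of $\conv\Sigma_{ef}$ nearest to $(x_e,x_f)$, written as a convex combination. By \eqref{eq:near}, $\lVert\bar y\rVert^2\ge1.97$, and so
\[
\sum_y\mu_y\lVert y-\bar y\rVert^2=2-\lVert\bar y\rVert^2\le0.03.
\]
Thus $(x_e,x_f)$ is within $1/4$ of a point of $\Sigma_{ef}$. In particular each good block is within $1/4$ of a word, and the label of that word is uniquely determined. The labels of the good blocks select no complementary literals, so one assignment satisfies all their clauses. This proves (iii). Each clause occupies at least a $1/(2N)$ fraction of the slots, so fewer than $N/10$ clauses are left unsatisfied. This proves (ii).
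\end{proof}

\begin{theorem}[LP below the threshold is NP-hard]\label{thm:hard}
There are absolute constants $c,C>0$ with the following property. Let $\M$ be $\V(k,n)$ or $\Gr(k,n)$, and let
\[
n\ge C,\qquad m\ge n^C,\qquad\eps\le c\min(\eps_*,1),\qquad D\coloneqq\min(n,\eps^{-2}\log m).
\]
From a 3SAT formula with at most $cD\min(k,D)$ clauses, one can compute in time polynomial in $m$ an LP over $\M$ with at most $m$ constraints that satisfies \textup{(i)} and \textup{(ii)} of Proposition~\ref{prop:red}.

Consequently, for any polynomial-time computable $k=k(n)$, solving LP with $m=\lceil n^C\rceil$ constraints to tolerance $c\eps_*$ is NP-hard over $\V(k,n)$. The same holds over $\Gr(k,n)$ if $n^{\Omega(1)}\le k\le n/2$.
\end{theorem}
\begin{proof}
Let $t_0=\lfloor c_0\log m\rfloor$, with the constant $c_0$ so small that Proposition~\ref{prop:red} produces at most $m$ constraints whenever $t\le t_0$. Let $n'=n$ for $\V(k,n)$ and $n'=n-k$ for $\Gr(k,n)$, so that $n'\ge\max(k,n/2)$. Put
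\[
s=\min\bigl(n',\lfloor\theta t_0/\eps^2\rfloor\bigr),\qquad t=\min\bigl(t_0,\lfloor s/4\rfloor\bigr),\qquad q=\min\bigl(k,\lfloor\theta s\rfloor\bigr).
\]
For $C$ large and $c$ small, $t_0\ge9\log n$ and $s$ exceeds any given constant. The first three conditions in \eqref{eq:par} follow.

The fourth condition is clear if $q=k$. Otherwise $q\ge\theta s/2$, and it suffices to have $\eps k\le\theta^2s/2$. This holds if $s=n'$, as $k\le n'$. If $s<n'$, then $s\ge\theta t_0/(2\eps^2)$, and it holds because $\eps^3k\le c^3\log m$ by \eqref{eq:thr}.

For $\V(k,n)$ we also need $n-k+q\le s$. This is clear if $s=n$. If $s<n$, then \eqref{eq:thr} gives $n-k\le c^2\eps^{-2}\log m\le s/2$, and $q\le s/2$.

So Proposition~\ref{prop:red} applies, and $qs/144\ge cD\min(k,D)$ for small $c$. In the last two statements $D\ge n^{\Omega(1)}$, so the reduction runs in time polynomial in the size of the formula.
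\end{proof}

The threshold is also sharp for the convex relaxation, with no complexity assumption. In the construction above, replace \eqref{eq:code} by \eqref{eq:spare} on the code blocks. The point $\bigl(X(Y)+X(-Y)\bigr)/2\in\conv\M$ is then feasible, whereas the leakage bound shows that no point of $\M$ is $\eps$-feasible.

Finally we show that the factor $\log^2m$ in Theorem~\ref{thm:qptas} is necessary.

\begin{corollary}[Quasipolynomial time is optimal]\label{cor:eth}
Assume ETH. There is a constant $\eps_0>0$ such that no algorithm solves LP to tolerance $\eps_0$ in time $L^{o(\log L)}$, either over the orthogonal groups $\V(n,n)$ or over the Grassmannians.
\end{corollary}
\begin{proof}
Let $\eps_0=\theta^2/2$. Given a formula with $N$ clauses, $N$ large, choose $t=\Theta(\sqrt N)$ so that $s=4t$ and $q=\lfloor\theta s\rfloor$ satisfy $qs/144\ge N$. Then \eqref{eq:par} holds with $\eps=\eps_0$ for both $\V(s,s)$ and $\Gr(q,q+s)$. By Proposition~\ref{prop:red}(i) and (iii), solving the resulting LP to tolerance $\eps_0$ decides the formula. Its length is $L=2^{O(\sqrt N)}$, so time $L^{o(\log L)}$ would be $2^{o(N)}$.
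\end{proof}

\section{Conclusion}

The following table collects our results. The NP-hardness entries are as in Theorem~\ref{thm:hard}, and the lower bounds in the last column assume ETH.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\textsc{manifold} & $\eps\le c\eps_*$ & $\eps\ge6\eps_*$ & \textsc{small fixed} $\eps$\\\hline
Stiefel & NP-hard & P & $L^{\Theta(\log L)}$\\
Grassmann & NP-hard & P & $L^{\Theta(\log L)}$\\
Flag, $p>1$ & \textbf{?} & P & \textbf{?}
\end{tabular}
\end{center}
We have not settled the two remaining entries for flag manifolds. Nor have we found the best power of $\eps$: Theorem~\ref{thm:hard} encodes up to order $\eps^{-4}\log^2m$ clauses, while Theorem~\ref{thm:qptas} has exponent $\eps^{-8}\log^2m$.

Lai, Lim, and Tang took their hardness results as an argument for convex relaxations in manifold optimization. For LP over Stiefel and Grassmann manifolds we can now say how far this approach goes. In the worst case over $m\ge n^C$ constraints, the error of the convex hull relaxation has order $\min(\eps_*,1)$. In the range covered by our NP-hardness statements, no polynomial-time method improves on this order unless $\mathrm{P}=\mathrm{NP}$. Local descent on the manifold already attains it.

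\begin{thebibliography}{99}

\bibitem{AIM}
S.~Aaronson, R.~Impagliazzo, and D.~Moshkovitz.
\newblock AM with multiple Merlins.
\newblock In {\em Proc. IEEE Conference on Computational Complexity}, 2014.

\bibitem{BKS}
B.~Barak, P.~K. Kothari, and D.~Steurer.
\newblock Quantum entanglement, sum of squares, and the log rank conjecture.
\newblock In {\em Proc. ACM Symposium on Theory of Computing}, 2017.

\bibitem{BGKKLS}
A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits.
\newblock Deterministic and randomized polynomial-time approximation of radii.
\newblock {\em Mathematika}, 48:63--105, 2001.

\bibitem{DG}
S.~Dasgupta and A.~Gupta.
\newblock An elementary proof of a theorem of Johnson and Lindenstrauss.
\newblock {\em Random Structures Algorithms}, 22(1):60--65, 2003.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric algorithms and combinatorial optimization}.
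\newblock Springer, Berlin, 1988.

\bibitem{Hal}
P.~R. Halmos.
\newblock Normal dilations and extensions of operators.
\newblock {\em Summa Brasil. Math.}, 2:125--134, 1950.

\bibitem{Has}
J.~H{\aa}stad.
\newblock Some optimal inapproximability results.
\newblock {\em J. ACM}, 48(4):798--859, 2001.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em J. Comput. System Sci.}, 63(4):512--530, 2001.

\bibitem{JM}
C.~Jones and M.~McPartlon.
\newblock Spherical discrepancy minimization and algorithmic lower bounds for covering the sphere.
\newblock In {\em Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2020.

\bibitem{LLT}
Z.~Lai, L.-H. Lim, and T.~Tang.
\newblock Stiefel optimization is NP-hard.
\newblock arXiv preprint, July 2025.

\bibitem{LMM}
R.~J. Lipton, E.~Markakis, and A.~Mehta.
\newblock Playing large games using simple strategies.
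\newblock In {\em Proc. ACM Conference on Electronic Commerce}, 2003.

\bibitem{Mec}
E.~S. Meckes.
\newblock {\em The random matrix theory of the classical compact groups}.
\newblock Cambridge University Press, Cambridge, 2019.

\bibitem{MMMO}
S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira.
\newblock Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality.
\newblock In {\em Proc. Conference on Learning Theory}, 2017.

\bibitem{Nes}
Y.~Nesterov.
\newblock Smooth minimization of non-smooth functions.
\newblock {\em Math. Program.}, 103(1):127--152, 2005.

\bibitem{RSW}
A.~Ramachandran, K.~Shu, and A.~L. Wang.
\newblock Hidden convexity, optimization, and algorithms on rotation matrices.
\newblock {\em arXiv:2304.08596}, 2023.

\bibitem{SX}
M.~Song and Y.~Xia.
\newblock Linear programming on the Stiefel manifold.
\newblock {\em SIAM J. Optim.}, 34(1):718--741, 2024.

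\bibitem{TKLL}
T.~Tang, Y.~Khoo, Z.~Lai, and L.-H. Lim.
\newblock Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time.
\newblock {\em arXiv:2611.37748}, 2026.

\bibitem{TSSMV}
U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala.
\newblock Multi-criteria dimensionality reduction with applications to fairness.
\newblock {\em arXiv:1902.11281}, 2019.

\bibitem{Ver}
R.~Vershynin.
\newblock {\em High-dimensional probability}.
\newblock Cambridge University Press, Cambridge, 2018.

\end{thebibliography}

\end{document}
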